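# Near-Optimality of Selective Inference under Polyhedral Selection, with an Application to Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained by replacing the truncated normal (TN) method of selective inference with any other method that is valid given the same polyhedral selection event. The general optimality theory covers only unbiased competitors. We remove this restriction. For every polyhedron with $m$ constraints, every dimension, every mean vector and every $\alpha\le0.05$, no valid $1-\alpha$ confidence set improves the median length of the TN interval by more than a factor $150\,m^{5/\log(1/\alpha)}$. The possible gain is therefore subpolynomial in $m$ whenever $\alpha\to0$. We also construct valid intervals that beat the TN interval by an arbitrarily large factor. They show that our exponent has the right order over a wide range of levels. Finally, we consider change point detection in a multi-dimensional sequence of length $T$ with at least one unaffected dimension. After conditioning on the signs and ranks of all CUSUM scores, no valid test has asymptotic power above its level against jumps of size $o(\sqrt T)$, and this threshold is sharp.

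## 1 Introduction

This paper concerns the power of selective inference. A motivating example is the detection of a change point (CP) shared by some dimensions of a multi-dimensional sequence, such as a copy number variation shared by some patients. Umezu & Takeuchi (2017) wrote the selection of the dimensions and of the time point as a polyhedral event. The truncated normal (TN) method of Lee et al. (2016) then gave them an exact test. They closed their power analysis by suggesting that more powerful tests might exist.

The same question arises whenever the TN method is used. The method conditions on the selection event and also on the whole component of the data orthogonal to the test statistic. When there are many constraints, the statistic is confined to a short interval and the test is weak. Either the selection event has used up the information, or the method has thrown it away.

Classical theory cannot tell these explanations apart. The TN test is optimal among unbiased tests (Fithian et al., 2014), but unbiasedness is exactly what forces the extra conditioning. A test that only keeps its error probability *below* $\alpha$ need not condition on the orthogonal component.

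Our goal is to compare the TN method with all valid methods, separately for each polyhedron and each mean vector. We obtain three results.

- **Near-optimality.** With $m$ constraints, the largest possible gain in interval length is at most a constant times $m^{O(1/\log(1/\alpha))}$. Nothing is assumed about the dimension, the geometry or the probability of the selection event.
- **Better methods exist.** The gain can be polynomial in the dimension. When $\log(1/\alpha)$ lies between $\sqrt{\log m}$ and $c\log m/\log\log m$, the largest gain is $m^{\Theta(1/\log(1/\alpha))}$.
- **A sharp threshold for CP detection.** Given the event of Umezu & Takeuchi (2017), every valid test is asymptotically powerless against every fixed jump that leaves some dimension unchanged. The jump must grow like $\sqrt T$, and the TN test attains this rate.

The main tool is an entropy inequality. It compares a log-concave distribution on a polyhedron with a mixture of its exponential tilts toward the facets.

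In §2 we set up the problem and review earlier work. The general results are in §3, and §4 treats CP detection. All proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$. The Kullback–Leibler divergence is $\mathrm{KL}$, and
$$\mathrm{kl}(\beta,\alpha)=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}.$$
A distribution and its density share one symbol. The length $|\mathcal I|$ of a set $\mathcal I\subset\mathbb R$ is its diameter. Tests and confidence sets may be randomized.

## 2 Problem Setup and Related Work

### 2.1 Problem Setup

Let $Y\sim\mathrm N_d(\mu,I_d)$ with $\mu\in\mathbb R^d$ unknown. Any known nonsingular covariance reduces to this case by a linear change of variables. The selection event is a polyhedron $\mathcal E=\{y:Ay\le b\}$ with nonempty interior and no redundant constraints. Let $\nu_\mu$ be the law of $Y$ given $Y\in\mathcal E$. Until §4, probabilities and expectations refer to $\nu_\mu$.

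For a unit vector $\eta$, the target is $\theta=\eta^\top\mu$ and the statistic is $X=\eta^\top Y$.

**Valid procedures.** A test of the value $\theta'$ is *valid* if it rejects with $\nu_{\mu'}$-probability at most $\alpha$ whenever $\eta^\top\mu'=\theta'$. A confidence set $\mathcal I$ is *valid* if $\nu_\mu(\eta^\top\mu\in\mathcal I)\ge1-\alpha$ for all $\mu$. We write $Q_q(\mathcal I)$ for the $q$-quantile of $|\mathcal I|$ under $\nu_\mu$.

**Slacks.** Let $m\ge1$ bound the number of constraints with $(A\eta)_l\ne0$. Call constraint $l$ *lower* if $(A\eta)_l<0$, and define its slack by
$$s_l(y)=\frac{b_l-(Ay)_l}{|(A\eta)_l|}.$$
This function is affine, is non-negative on $\mathcal E$, and satisfies $\eta^\top\nabla s_l=1$. Let $D_-$ be the smallest lower slack at $Y$. Define $D_+$ in the same way from the constraints with $(A\eta)_l>0$. An empty minimum is $\infty$. The usual truncation points are $L=X-D_-$ and $U=X+D_+$.

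**The TN method.** With $\Phi$ the standard normal distribution function, the one-sided selective $p$-value for $\theta'$ is
$$p(\theta')=\frac{\Phi(U-\theta')-\Phi(X-\theta')}{\Phi(U-\theta')-\Phi(L-\theta')}.$$
Lee et al. (2016, Theorem 5.2) showed that $p(\theta)$ is uniform under $\nu_\mu$. Hence the interval
$$\mathcal I^{\rm TN}_\alpha=\{\theta':\alpha/2\le p(\theta')\le1-\alpha/2\}$$
is valid.

### 2.2 Related Work

**Optimality and length.** Fithian et al. (2014) established optimality among unbiased selective tests, and Andrews et al. (2024) among quantile-unbiased estimators. Kivaranovic & Leeb (2021) showed that the length of the TN interval behaves like the reciprocal distance to the boundary, and that its mean is infinite.

The closest work is that of Ota (2027), on the Lasso with a Gaussian design in proportional dimensions. Given the active set and signs, he shows that the TN interval is inflated by a factor of order $\sqrt n$, where $n$ is the sample size, and that conservative coverage cannot reduce this order. He also shows that conservative coverage allows finite expected length once the signs are dropped. Our bounds are non-asymptotic and hold for all polyhedra. Theorem 4 shows that the rate optimality he finds for the Lasso fails for some polyhedra.

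**Inference after CP detection.** Duy et al. (2020), Sugiyama et al. (2021), Jewell et al. (2022) and Carrington & Fearnhead (2025) gain power by conditioning on less. In the setting of §4, we prove that a coarser selection event is necessary.

**Techniques.** Bounding power through a mixture of null distributions is standard (Lehmann & Romano, 2005). Obtaining an entropy inequality by differentiating the Prékopa–Leindler inequality is an idea of Bobkov & Ledoux (2000); see Cordero-Erausquin (2002) for a transport version. The discrete approximation of local time used for §4 is of the kind studied by Jacod (1998).

## 3 Power Analysis over All Valid Procedures

We first construct null distributions that are hard to distinguish from $\nu_\mu$. We then deduce the near-optimality of the TN method and show that the bound is sharp.

### 3.1 A Class of Null Mixtures

Fix a lower constraint $l$ and $h>0$. Moving the mean to $\mu-h\nabla s_l$ changes the target to $\theta-h$ and the conditional law to
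$$\nu_{l,h}\propto e^{-hs_l}\,\nu_\mu. \tag{1}$$
This law pushes the data toward the $l$-th facet. One such law may be easy to recognize. A mixture over $l$ is harder to recognize, because typical data already lie close to some facet.

**Lemma 1 (Mixture Lemma).** *Let $\nu$ be a log-concave probability density, and let $s_1,\dots,s_n$ be affine functions that are non-negative on its support. Put*
$$F_h=\sum_{l=1}^ne^{-hs_l},\qquad p_l=\frac{e^{-hs_l}}{F_h},\qquad J(h)=h\,\mathbb E_\nu\sum_{l=1}^np_ls_l .$$
*Let $\nu_{l,h}\propto e^{-hs_l}\nu$ and $\pi_l=\mathbb E_\nu p_l$. Then, for all $h,H>0$,*
$$\mathrm{KL}\Bigl(\nu\,\Big\|\,\sum_l\pi_l\nu_{l,h}\Bigr)\le J(h), \tag{2}$$
$$\int_0^HJ(h)\,\frac{dh}h\le\log n+H\,\mathbb E_\nu\min_ls_l . \tag{3}$$

The proof is in Appendix A.1. At a single value of $h$, the divergence in (2) may be large. By (3), however, all scales of $h$ below $1/\mathbb E_\nu\min_ls_l$ share one budget of $1+\log n$. A short confidence interval must reject at every one of these scales beyond its own length, and so it exhausts the budget.

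### 3.2 Near-Optimality of the TN Method

**Theorem 2.** *Fix $\mu$, $H\ge0$ and $0<\alpha<\beta<1$, and put $\kappa=\mathrm{kl}(\beta,\alpha)$. Suppose that for each $h>H$ some valid test of $\theta-h$ has power at least $\beta$ at $\mu$. Then*
$$H\ge\max\Bigl\{\sqrt{2\kappa},\ \frac{\kappa}{e\,m^{1/\kappa}\,\mathbb ED_-}\Bigr\}.$$

The proof is in Appendix A.2. The theorem applies, in particular, to any single test that is valid for the one-sided null $\eta^\top\mu'\le\theta-H$. Thus the distance to the truncation point limits every valid procedure, including those that never condition on the orthogonal component. Our main result follows.

**Theorem 3.** *Let $2\alpha<q<1$ and $\kappa=\mathrm{kl}(q-\alpha,\alpha)$. For every $d$, $\mathcal E$, $\eta$, $\mu$ and every valid confidence set $\mathcal I$,*
$$Q_q(\mathcal I^{\rm TN}_\alpha)\le\frac{13\log(2/\alpha)}{(1-q)\,\kappa}\;m^{1/\kappa}\;Q_q(\mathcal I).$$

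The proof is in Appendix A.3. The competitor $\mathcal I$ may be tuned to the particular $\mu$ at which the comparison is made.

As $\alpha\to0$ we have $\kappa\sim q\log(1/\alpha)$, so the first factor stays bounded and the exponent tends to zero. For $q=0.95$, the exponent $1/\kappa$ is about $0.42$, $0.16$ and $0.08$ at $\alpha=0.05$, $10^{-3}$ and $10^{-6}$. At levels $\alpha\le m^{-c}$, as arise in Bonferroni corrections, the TN interval is optimal up to a constant.

### 3.3 Existence of Better Procedures

The factor $m^{1/\kappa}$ cannot be removed.

**Theorem 4.** *There are absolute constants $C,K_0$ with the following property. Let $K\ge K_0$ and $e^{-K}\le\alpha\le1/2$. Then there exist a polytope with*
$$d\le K^8,\qquad\log m\le C\log K\cdot\log(K/\alpha),$$
*a unit vector $\eta$, a valid interval $\mathcal I\subset\mathcal I^{\rm TN}_{\alpha/2}$ and a number $\ell>0$ such that*
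$$\nu_0\bigl(|\mathcal I|\le\ell\ \text{ and }\ |\mathcal I^{\rm TN}_\alpha|\ge K\ell\bigr)\ge1-1/K .$$

The proof is in Appendix A.4. The polytope is cut out by weighted $\ell_1$ constraints whose weights decrease geometrically. Whatever the strength of a tilt toward such a constraint, it leaves a visible trace in the coordinates whose weight matches that strength. The interval $\mathcal I$ checks for these traces. It is tuned to $\mu=0$ and is meant only to establish sharpness.

To combine the two theorems, let $\mathcal G(m,\alpha)$ be the supremum of $Q_{1/2}(\mathcal I^{\rm TN}_\alpha)/Q_{1/2}(\mathcal I)$. The supremum is over all dimensions, polyhedra with at most $m$ constraints, contrasts, means and valid $\mathcal I$.

**Theorem 5.** *Let $\alpha\le1/20$. For every $m$,*
$$\mathcal G(m,\alpha)\le150\,m^{5/\log(1/\alpha)}.$$
*There is an absolute constant $c>0$ such that, for all large $m$ and $\log(1/\alpha)\le c\log m/\log\log m$,*
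$$\log\mathcal G(m,\alpha)\ge\frac{c\log m}{\log(1/\alpha)+\sqrt{\log m}} .$$
*If also $\log(1/\alpha)\ge\sqrt{\log m}$, then $\mathcal G(m,\alpha)=m^{\Theta(1/\log(1/\alpha))}$.*

The proof is in Appendix A.5.

**Remark 6.** For fixed $\alpha$, our bounds do not match. The largest gain lies between $\exp(c\sqrt{\log m})$ and a power of $m$, and we do not determine its order. Our arguments also use convexity, so they do not cover unions of polyhedra.

### 3.4 Power at a Fixed Level

At a fixed level, a sharper bound is available when the slacks have flat densities near zero. It involves only their one-dimensional marginals and allows arbitrary dependence between constraints. For each lower constraint, let $f_l=\lim_{r\downarrow0}\nu_\mu(s_l<r)/r$.

**Theorem 7.** *Suppose there is at least one lower constraint, and put*
$$W=\sum_l\mathbb Ee^{-hs_l},\qquad W_0=\sum_l\frac{f_l}{f_l+h}.$$
*Every valid test of $\theta-h$ has power at most $\alpha W/W_0+\sqrt{\pi/(2W_0)}$ at $\mu$.*

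The proof is in Appendix A.6. The sum $\Gamma=\sum_lf_l$ is the density of $D_-$ at zero, and it is also the limit of $hW$ as $h\to\infty$. Consider a sequence of problems with $\max_lf_l\ll h\ll\Gamma$ that satisfies the flatness condition $hW\le(1+o(1))\Gamma$. Then every valid test has power at most $\alpha+o(1)$.

## 4 Application to Multi-dimensional CP Detection

We return to the motivating example. Let $Y\in\mathbb R^{N\times T}$ have independent normal entries with unit variance and mean matrix $M$. The CUSUM score at $u\in[T-1]$ is $S(u)=Y\eta_u$, where
$$\eta_u=\sqrt{\frac{u(T-u)}T}\Bigl(\frac1u\mathbf 1_u^\top,\ -\frac1{T-u}\mathbf 1_{T-u}^\top\Bigr)^\top .$$

Umezu & Takeuchi (2017) aggregate the scores by a weighted rank aggregation (WRAG) function
$$\mathcal F(x)=\max_{k\in[N-1]}\sum_{j=1}^Nc_{k,j}|x|_{(j)},$$
where $|x|_{(j)}$ is the $j$-th largest absolute entry of $x$. We assume that all $c_{k,j}\ne0$ and that $\mathcal F(x)>0$ for $x\ne0$. Both $\ell_1$-aggregation and the double CUSUM of Cho (2016) satisfy these conditions.

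Their selection event records the maximizers $(\hat t,\hat k)$, together with the signs and the order of the absolute entries of $S(u)$ for every $u$. Each outcome is a polyhedron. On it, $\mathcal F(S(\hat t))=\delta^\top Y\eta_{\hat t}$, where $\delta$ is a signed permutation of $(c_{\hat k,j})_j$.

The null hypothesis in their power analysis is $\delta^\top M\eta_{\hat t}=0$. We call a test valid if it has level $\alpha$ for this hypothesis given each outcome. In the next theorem, rejection probabilities are averaged over the outcomes.

**Theorem 8.** *Fix $N\ge2$, $\mathcal F$ and $\alpha\in(0,1)$, and let $T\to\infty$. Suppose $M$ has a single CP at $\tau$, with $\tau/T$ bounded away from $0$ and $1$. Suppose its jump $\Delta=\Delta_T\in\mathbb R^N$ has at least one zero entry.*

1. *If $\|\Delta\|/\sqrt T\to0$, every valid test rejects with probability at most $\alpha+o(1)$.*
2. *If $\|\Delta\|/\sqrt T\to\infty$, the TN test rejects with probability tending to one.*

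The proof is in Appendix A.7. At a known location, any jump much larger than $T^{-1/2}$ is detectable. Conditioning on all signs and ranks therefore raises the detectable jump by a factor of order $T$, and no change of test improves this rate.

**Remark 9.** The null means used in part 1 differ from $M$ by a single extra CP in an unaffected dimension. The result thus holds even if validity is required only for means with at most two CPs. It does not cover tests that are valid only when there is no CP at all.

## A Proofs of Main Results

We use the Prékopa–Leindler inequality (Prékopa, 1973). It states that if $0<\lambda<1$ and non-negative measurable functions satisfy
$$g_3(\lambda y+(1-\lambda)y')\ge g_1(y)^\lambda g_2(y')^{1-\lambda}\quad\text{for all }y,y',$$
then $\int g_3\ge(\int g_1)^\lambda(\int g_2)^{1-\lambda}$. We also use its consequence, Prékopa's theorem, that marginals of log-concave functions are log-concave.

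### A.1 Proof of Lemma 1

Fix $h$. Write $\nu_l=\nu_{l,h}$ and $R_l=p_l\nu/\pi_l$, so that $\nu=\sum_l\pi_lR_l$. With $Z_l=\int\nu_l/F_h$, we have $R_l=\nu_l/(Z_lF_h)$. Hence
$$K_l:=\mathrm{KL}(R_l\|\nu_l)=-\mathbb E_{R_l}\log F_h-\log Z_l. \tag{4}$$
This is finite, because $|\log F_h|\le\log n+h\max_ks_k$.

Let $0<\lambda<1$, and let $y,y'$ lie in the support of $\nu$. Each $s_k$ is affine and $s_k(y')\ge0$, so
$$F_h(\lambda y+(1-\lambda)y')\le F_{\lambda h}(y).$$
Since $\nu_l$ is log-concave, the Prékopa–Leindler inequality applies to $g_1=F_{\lambda h}^{-1/\lambda}\nu_l$, $g_2=\nu_l$ and $g_3=\nu_l/F_h$. Together with Jensen's inequality, it gives
$$\log Z_l\ge\lambda\log\mathbb E_{R_l}\Bigl[F_{\lambda h}^{-1/\lambda}\,\frac{\nu_l}{R_l}\Bigr]\ge-\mathbb E_{R_l}\log F_{\lambda h}-\lambda K_l .$$
Substituting in (4) yields $(1-\lambda)K_l\le\mathbb E_{R_l}\log(F_{\lambda h}/F_h)$. By joint convexity of the divergence,
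$$\mathrm{KL}\Bigl(\nu\,\Big\|\sum_l\pi_l\nu_l\Bigr)\le\sum_l\pi_lK_l\le\frac{\mathbb E_\nu[\log F_{\lambda h}-\log F_h]}{1-\lambda}.$$

Now $-\partial_h\log F_h=\sum_lp_ls_l$ lies between $0$ and the integrable function $\max_ks_k$. Letting $\lambda\uparrow1$ proves (2) by dominated convergence. The same derivative identity gives
$$\int_0^HJ(h)\frac{dh}h=\mathbb E_\nu[\log F_0-\log F_H].$$
Since $F_0=n$ and $F_H\ge\exp(-H\min_ls_l)$, (3) follows. ∎

### A.2 Proof of Theorem 2

Let $h>H$, and let $\nu'$ be any mixture of conditional laws whose target is $\theta-h$. The test rejects with probability at most $\alpha$ under $\nu'$ and at least $\beta$ under $\nu_\mu$. By data processing, $\mathrm{KL}(\nu_\mu\|\nu')\ge\kappa$.

First take $\nu'=\nu_{\mu-h\eta}$. The function $g(\mu)=\log\mathrm N_d(\mu,I_d)(\mathcal E)$ is concave by Prékopa's theorem, and $\mathbb EY=\mu+\nabla g(\mu)$. Therefore
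$$\kappa\le\frac{h^2}2+g(\mu-h\eta)-g(\mu)+h\eta^\top\nabla g(\mu)\le\frac{h^2}2 .$$
Letting $h\downarrow H$ gives $H\ge\sqrt{2\kappa}$.

If there is no lower constraint, we are done. Otherwise apply Lemma 1 to $\nu_\mu$ and the lower slacks. By (1) and (2), $J(h)\ge\kappa$ for every $h>H$.

Put $H'=\kappa/\mathbb ED_-$. If $H\ge H'$, the claim holds. If $H<H'$, then (3) and $J\ge0$ give
$$\kappa\log(H'/H)\le\log m+\kappa ,$$
that is, $H\ge H'/(e\,m^{1/\kappa})$. ∎

### A.3 Proof of Theorem 3

We need some elementary bounds, proved in Appendix B.1.

**Lemma 10.** *Let $a=\log(2/\alpha)$.*

1. *For finite $r\in[0,D_-]$, we have $p(\theta')\le\exp\{-r(X-\theta')+r^2/2\}$.*
2. *The TN interval satisfies*
$$\frac{\log(2/\alpha-1)}{D_-+D_+}\le|\mathcal I^{\rm TN}_\alpha|\le2\sqrt{2a}+\frac a{D_-}+\frac a{D_+}.$$
3. *For $0<\epsilon<1$, we have $\nu_\mu(D_\pm<\epsilon\,\mathbb ED_\pm)\le\epsilon$.*

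Let $H=Q_q(\mathcal I)$, which we may assume finite, and let $\bar D=\min(\mathbb ED_-,\mathbb ED_+)$. With probability at least $q-\alpha$, the set $\mathcal I$ contains $\theta$ and has length at most $H$. It then excludes both $\theta-h$ and $\theta+h$ for every $h>H$.

Excluding a value is a valid test of that value. Theorem 2, applied to $\eta$ and to $-\eta$, gives
$$H\ge\sqrt{2\kappa},\qquad H\ge\frac\kappa{e\,m^{1/\kappa}\bar D}.$$
Lemma 10 with $\epsilon=(1-q)/2$ now gives
$$Q_q(\mathcal I^{\rm TN}_\alpha)\le2\sqrt{2a}+\frac{4a}{(1-q)\bar D}\le\Bigl(2\sqrt{\frac a\kappa}+\frac{4e\,a\,m^{1/\kappa}}{(1-q)\kappa}\Bigr)H .$$
The result follows because $\kappa\le a$ and $2+4e<13$. ∎

### A.4 Proof of Theorem 4

Let $\psi(u)=1-6u+6u^2$. On $[0,1]$, this function has integral zero and range $[-1/2,1]$. The next lemma is proved in Appendix B.2.

**Lemma 11.** *There is an absolute constant $c_0\in(0,1]$ with the following properties.*

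1. *If $u$ has density proportional to $e^{\gamma u}$ on $[0,1]$, then $\mathbb E\psi(u)\ge c_0\min(\gamma^2,1)$.*
2. *If $v$ has density proportional to $e^{wv-\zeta|v|}$ on $[-1,1]$, with $w\in\mathbb R$ and $\zeta\in[1,2]$, then $\mathbb E\psi(|v|)\ge c_0$.*

**The polytope.** Throughout, $K$ is sufficiently large. Put
$$n=\lceil K^6\rceil,\qquad k=\lceil9c_0^{-2}\log(n/\alpha)\rceil=O(K).$$
Let $\mathcal J$ be the set of integers $j$ with $4k\le2^j\le n^2$. A *block* has coordinates $x$ and $v=(v_{j,r})_{j\in\mathcal J,r\in[k]}$, subject to
$$|v_{j,r}|\le1,\qquad|x|+G(v)\le1,\qquad\text{where }G(v)=\sum_{j\in\mathcal J}2^{-j}\sum_{r=1}^k|v_{j,r}| .$$
The choice of $\mathcal J$ ensures that $G\le1/2$.

Let $\mathcal E_0$ be the product of $n$ blocks $(x_i,v_i)$. Its dimension is $n(1+k|\mathcal J|)\le K^8$. It has at most $n(2^{1+k|\mathcal J|}+2k|\mathcal J|)$ facets, so $\log m=O(k\log n)$ as required.

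Set $\mathcal E=\rho\,\mathcal E_0$, with $\rho>0$ so small that $e^{-\|y\|^2/2}\ge1/2$ on $\mathcal E$. Let $\eta$ equal $n^{-1/2}$ on the $x$-coordinates and zero elsewhere.

We work with the coordinates of $Y/\rho$. Let $P_w$ have density proportional to $e^{w^\top y}$ on $\mathcal E_0$. By the choice of $\rho$,
$$\nu_\mu\le2P_w\qquad\text{for }w=\rho\mu. \tag{5}$$
If $\lambda_i$ is the entry of $w$ at $x_i$, then $\theta=\sum_i\lambda_i/(\rho\sqrt n)$.

**The law of a block.** The blocks are independent under $P_w$. Put
$$u_i=\frac12\Bigl(1+\frac{x_i}{1-G(v_i)}\Bigr)\in[0,1].$$
Given $v_i$, its density is proportional to $e^{\gamma u}$ with $\gamma=2\lambda_i(1-G(v_i))$. In particular, $|\gamma|\ge|\lambda_i|$.

Suppose $|\lambda_i|\ge1$. Integrating out $x_i$ shows that $v_i$ has density proportional to
$$\bigl(1-e^{-2|\lambda_i|(1-G(v))}\bigr)\prod_{j,r}\exp\bigl(w_{i,j,r}v_{j,r}-|\lambda_i|2^{-j}|v_{j,r}|\bigr). \tag{6}$$
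The first factor lies in $[1/2,1]$. So this law is at most twice the product law defined by the remaining factors.

Under $P_0$, the $u_i$ are independent and uniform. The density of $v_i$ is proportional to $1-G$, and hence is at most twice the uniform density.

**A screening event.** Let $\mathcal R$ be the event that all of the following hold:

- (a) $\sum_{r=1}^k\psi(|v_{i,j,r}|)\le c_0k/2$ for all $i$ and $j$;
- (b) $n^{-3/2}\le u_i\le1-n^{-3/2}$ for all $i$;
- (c) $\sum_{i=1}^n\psi(u_i)\le\sqrt{nk}$.

By Hoeffding's inequality, a sum of $n'$ independent values of $\psi$ deviates from its mean by $t$ in a given direction with probability at most $\exp(-8t^2/(9n'))$. For $(n',t)=(k,c_0k/2)$ and for $(n',t)=(n,\sqrt{nk})$, this bound is at most $(\alpha/n)^2$. Hence
$$P_0(\mathcal R^c)\le2n|\mathcal J|\,n^{-2}+2n^{-1/2}+n^{-2}=O(n^{-1/2}). \tag{7}$$

In contrast, $P_w(\mathcal R)\le\alpha/4$ in each of three cases.

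1. *Some $|\lambda_i|\ge n^2$.* The tail bound for a truncated exponential law shows that (b) has probability at most $\exp(-|\lambda_i|n^{-3/2})\le e^{-\sqrt n}$.
2. *Some $|\lambda_i|\in[8k,n^2)$.* Then $j=\lfloor\log_2|\lambda_i|\rfloor$ belongs to $\mathcal J$, and $|\lambda_i|2^{-j}\in[1,2)$. By (6) and Lemma 11(2), (a) has probability at most $2(\alpha/n)^2$.
3. *The sum $\Sigma=\sum_i\min(\lambda_i^2,1)$ is at least $2\sqrt{nk}/c_0$.* By Lemma 11(1), (c) has probability at most $(\alpha/n)^2$.

Suppose none of these cases occurs. Splitting the sum according to whether $|\lambda_i|\le1$, and using $k^5\le n$, we get
$$\sum_i|\lambda_i|\le\sqrt{n\Sigma}+8k\Sigma\le H_0:=C_1n^{3/4}k^{1/4}$$
for an absolute constant $C_1$. By (5), it follows that
$$\nu_\mu(\mathcal R)\le\alpha/2\quad\text{whenever }|\theta|>\ell/2,\qquad\text{where }\ell=\frac{2H_0}{\rho\sqrt n}. \tag{8}$$

**The interval.** Define $\mathcal I=\mathcal I^{\rm TN}_{\alpha/2}\cap[-\ell/2,\ell/2]$ on $\mathcal R$, and $\mathcal I=\mathcal I^{\rm TN}_{\alpha/2}$ otherwise. It is valid by (8). By (5) and (7), $|\mathcal I|\le\ell$ with $\nu_0$-probability $1-O(K^{-3})$.

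Moving $Y$ by $t\eta$ moves every $x_i$ by $t/(\rho\sqrt n)$. Therefore
$$D_-+D_+\le2\rho\sqrt n\,\bigl\{\min_iu_i+\min_i(1-u_i)\bigr\}.$$
With $\nu_0$-probability at least $1-4/n$, both minima are at most $(\log n)/n$. Lemma 10(2) then gives
$$\frac{|\mathcal I^{\rm TN}_\alpha|}\ell\ge\frac n{8H_0\log n}=\frac{(n/k)^{1/4}}{8C_1\log n}.$$
The last expression is at least a constant multiple of $K^{5/4}/\log K$, and so exceeds $K$. ∎

### A.5 Proof of Theorem 5

Write $a_0=\log(1/\alpha)\ge\log20$. For $q=1/2$,
$$\kappa\ge0.45\,a_0-\log2\ge0.218\,a_0,\qquad\log(2/\alpha)\le1.232\,a_0 .$$
Theorem 3 now gives the upper bound.

For the lower bound, take $C\ge1$ in Theorem 4 and define $K$ by
$$\log K=\frac{\log m}{C(a_0+\sqrt{\log m})}.$$
Then $\log K\le\sqrt{\log m}$, so $C\log K\cdot\log(K/\alpha)\le\log m$. With $c=1/(2C)$ and $m$ large, the assumption on $a_0$ gives $K\ge\log m\ge\max(K_0,a_0)$. Theorem 4 applies and yields $\mathcal G(m,\alpha)\ge K$. The last assertion combines the two bounds. ∎

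### A.6 Proof of Theorem 7

For a vector $r\ge0$, let $\bar F(r)=\nu_\mu(s_l\ge r_l\text{ for all }l)$. By Prékopa's theorem, $t\mapsto\log\bar F(tr)$ is concave. It vanishes at $t=0$.

Distinct lower facets have linearly independent normals. So any two of the events $\{s_l<tr_l\}$ intersect with probability $O(t^2)$, and
$$\bar F(tr)=1-t\sum_lf_lr_l+o(t)\qquad(t\downarrow0).$$
Concavity now gives
$$\bar F(r)\le\exp\Bigl(-\sum_lf_lr_l\Bigr)=\mathrm P(\xi_l\ge r_l\text{ for all }l),$$
where the $\xi_l$ are independent exponential variables with rates $f_l$.

For $t\ge0$, the function $g(s)=\exp(-te^{-hs})$ is non-negative and non-decreasing on $[0,\infty)$. It is therefore a positive mixture of the indicators $1\{s\ge r\}$ with $r\ge0$. It follows that
$$\mathbb Ee^{-tF_h}\le\prod_l\mathbb Eg(\xi_l)\le\exp\{(-t+t^2/2)W_0\}.$$
The last step uses $e^{-tx}\le1-tx+t^2x/2$ for $x\in[0,1]$, and $\mathbb Ee^{-h\xi_l}=f_l/(f_l+h)$.

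Chernoff's bound gives $\nu_\mu(F_h\le W_0-x)\le e^{-x^2/(2W_0)}$. Integrating, $\mathbb E(W_0-F_h)_+\le\sqrt{\pi W_0/2}$.

For a valid test $\varphi$, (1) gives $\mathbb E[\varphi F_h]\le\alpha W$. Therefore
$$W_0\,\mathbb E\varphi\le\mathbb E[\varphi F_h]+\mathbb E(W_0-F_h)_+\le\alpha W+\sqrt{\pi W_0/2}.\qquad∎$$

### A.7 Proof of Theorem 8

Probabilities in this proof are unconditional. We use the following lemma, proved in Appendix B.3.

**Lemma 12.** *Let $B$ be a standard Brownian bridge and $0<\epsilon<1/2$. Let $\Lambda$ be the local time (occupation density) of $B$ at zero over $[\epsilon,1-\epsilon]$.*

1. *Let $g_{T,u}$ be non-random probability densities with $\max_u\|g_{T,u}\|_\infty=o(T)$ and $\max_u\int|y|g_{T,u}(y)\,dy\to0$. Then*
$$\frac1T\sum_{u/T\in[\epsilon,1-\epsilon]}g_{T,u}(B(u/T))\to\Lambda\quad\text{in }L^2 .$$
2. *There are functions $V_T$ of the signs of $B(u/T)$, $u\in[T-1]$, such that $V_T\to\Lambda$ in $L^1$.*

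Take $\Delta$ to be the mean before the CP minus the mean after it. With $\omega(x)=\frac12\log\frac x{1-x}$, direct calculation gives
$$\gamma_{u,t}:=\eta_u^\top\eta_t=e^{-|\omega(u/T)-\omega(t/T)|},\qquad M\eta_t=\sqrt{\frac{\tau(T-\tau)}T}\,\gamma_{\tau,t}\,\Delta. \tag{9}$$

**Part 1.** Assume $\Delta_1=0$, and let $\varphi$ be a valid test. Let $\mathcal H$ be the $\sigma$-field generated by the selection outcome.

The selected vector belongs to a finite set that does not depend on $T$, and all its entries are nonzero. Fix one value $\delta$, and let $1_\delta$ indicate that it is selected. It suffices to prove that
$$\limsup_{T\to\infty}\mathbb E[(\varphi-\alpha)1_\delta]\le0. \tag{10}$$
Put
$$\lambda_T=\Bigl|\frac{\delta^\top\Delta}{\delta_1}\Bigr|\sqrt{\frac{\tau(T-\tau)}T}=o(T).$$
By passing to subsequences, we may assume that $\lambda_T$ is bounded or tends to infinity.

For an outcome with $\hat t=t$, and for any $u$, the matrix
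$$M_u=M-\frac{\delta^\top M\eta_t}{\delta_1\gamma_{u,t}}\,e_1\eta_u^\top$$
satisfies the null hypothesis. Here $e_1$ is the first coordinate vector.

Write $x=u/T$. Because $\Delta_1=0$, we can write $S_1(u)=\pm B(x)/\sqrt{x(1-x)}$ for a Brownian bridge $B$. We choose the sign to be that of $\delta^\top\Delta/\delta_1$. By (9), the likelihood ratio of $M_u$ to $M$ is proportional to $e^{-h_{t,u}B(x)}$, where
$$h_{t,u}=\frac{\lambda_T\,\gamma_{\tau,t}}{\gamma_{u,t}\sqrt{x(1-x)}} .$$
Validity therefore gives
$$\mathbb E\bigl[(\varphi-\alpha)1_\delta\,e^{-h_{\hat t,u}B(u/T)}\mid\mathcal H\bigr]\le0\quad\text{for every }u. \tag{11}$$

Fix $\epsilon\in(0,1/2)$. By (9), $h_{t,u}=\lambda_Te^{g_t(x)}$, where the functions $g_t$ are bounded and Lipschitz on $[\epsilon,1-\epsilon]$, uniformly in $t$ and $T$.

*Bounded $\lambda_T$.* Consider the event that $B$ changes sign between two adjacent grid points in $[\epsilon,1-\epsilon]$. On it, choose the first such pair and let $u/T$ be its point with $B(u/T)>0$. The event and the choice are $\mathcal H$-measurable.

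The value $B(u/T)$ is at most the largest absolute grid increment of $B$. So the exponential in (11) lies in $[0,1]$ and tends to one in probability on this event. The probability of the event tends to one as $T\to\infty$ and then $\epsilon\to0$. This proves (10).

*Divergent $\lambda_T$.* Put
$$Z_T=\frac1T\sum_{u/T\in[\epsilon,1-\epsilon]}h_{\hat t,u}\,e^{-h_{\hat t,u}B(u/T)}\,1\{B(u/T)>0\}.$$
The indicators are $\mathcal H$-measurable, so (11) gives $\mathbb E[(\varphi-\alpha)1_\delta Z_T\mid\mathcal H]\le0$.

We claim that $Z_T\to\Lambda$ in $L^1$. Given $\sigma>0$, every $g_t$ is uniformly within $\sigma$ of one of finitely many fixed continuous functions. If $|\log(h/h')|\le\sigma$ and $h_\pm=e^{\pm\sigma}h'$, then
$$e^{-2\sigma}h_+e^{-h_+y}\le he^{-hy}\le e^{2\sigma}h_-e^{-h_-y}\qquad(y>0).$$
Up to the factors $e^{\pm2\sigma}$, $Z_T$ thus lies between the minimum and the maximum of finitely many sums of non-random exponential densities. Their rates are of order $\lambda_T$, which diverges and is $o(T)$. Lemma 12(1) applies to each sum, and letting $\sigma\to0$ proves the claim.

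Take the $\mathcal H$-measurable variable $V_T$ from Lemma 12(2), and let $r>0$. Multiplying the conditional inequality for $Z_T$ by $1\{V_T\ge r\}/V_T$ gives
$$\mathbb E[(\varphi-\alpha)1_\delta]\le\frac{\mathbb E|Z_T-V_T|}r+\mathrm P(V_T<r).$$
The limit superior of the right side is at most $\mathrm P(\Lambda\le r)$. The total local time of the bridge at zero is almost surely positive. Letting $r\to0$ and then $\epsilon\to0$ proves (10).

**Part 2.** The function $\mathcal F$ is Lipschitz and positively homogeneous, and $\mathcal F(x)\ge c\|x\|$ for some $c>0$. By (9), $\mathcal F(S(\tau))/T\to\infty$ in probability.

The vector $S(u)-\gamma_{u,\tau}S(\tau)$ is centered normal with covariance $(1-\gamma_{u,\tau}^2)I_N$. Hence, with probability tending to one,
$$\mathcal F(S(u))\le\gamma_{u,\tau}\mathcal F(S(\tau))+C\sqrt{(1-\gamma_{u,\tau})\log T}\quad\text{for all }u.$$
Since $1-\gamma_{u,\tau}\ge c'/T$ for $u\ne\tau$, it follows that $\mathrm P(\hat t=\tau)\to1$.

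When $\hat t=\tau$, the facets of the selection event belong to a non-random list of $O(T)$ hyperplanes. The signed distance from $Y$ to each is normal with unit variance, and $D_-$ is at least the distance to the nearest one. Thus
$$\mathrm P(D_-<\epsilon/T)\le C\epsilon+o(1).$$

The standardized statistic $X=\mathcal F(S(\hat t))/\|\delta\|$ satisfies $X/T\to\infty$ in probability. By Lemma 10(1) with $r=\epsilon/T$, the $p$-value $p(0)$ tends to zero in probability on $\{D_-\ge\epsilon/T\}$. Letting $\epsilon\to0$ completes the proof. ∎

## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 10

(1) Let $\phi$ be the standard normal density. Since $[X-r,U-r]\subset[L,U]$,
$$\int_L^U\phi(x-\theta')\,dx\ge\int_X^U\phi(x-r-\theta')\,dx\ge e^{r(X-\theta')-r^2/2}\int_X^U\phi(x-\theta')\,dx .$$

(2) If $p(\theta')\ge\alpha/2$, part (1) with $r=\min(D_-,\sqrt{2a})$ gives
$$X-\theta'\le\frac ar+\frac r2\le\frac a{D_-}+\sqrt{2a}.$$
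The other side is symmetric, which proves the upper bound.

For the lower bound, let $\theta_1<\theta_2$ be the endpoints of the interval. The likelihood ratio of the corresponding truncated normal laws is at most $e^{(\theta_2-\theta_1)(U-L)}$. These laws give $[X,U]$ the probabilities $\alpha/2$ and $1-\alpha/2$. Hence $(\theta_2-\theta_1)(U-L)\ge\log(2/\alpha-1)$.

(3) This is a standard property of laws with increasing failure rate (Barlow & Proschan, 1975), and we include the argument. Let $D=D_\pm$, which we may assume finite. Its survival function is log-concave by Prékopa's theorem.

Put $x_0=\epsilon\,\mathbb ED$ and write $\nu_\mu(D\ge x_0)=e^{-z}$. Then $z<\infty$, and we may assume $z>0$. Log-concavity gives $\nu_\mu(D\ge x)\le e^{-zx/x_0}$ for $x\ge x_0$. Consequently,
$$\mathbb ED\le x_0\Bigl(1+\frac{e^{-z}}z\Bigr)\le\frac{x_0}{1-e^{-z}},$$
so $1-e^{-z}\le\epsilon$. ∎

### B.2 Proof of Lemma 11

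Let $\Psi(\gamma)$ be the expectation in part (1). The function $2\psi$ is the second derivative of $u^2(1-u)^2$. Two integrations by parts give
$$\Psi(\gamma)=\tfrac12\gamma^2\,\mathbb E[u^2(1-u)^2].$$
Thus $\Psi(\gamma)/\gamma^2$ extends to a positive continuous function. Also $\Psi(\gamma)\to1$ as $|\gamma|\to\infty$, because $\psi(0)=\psi(1)=1$. This proves (1).

In part (2), conditioning on the sign of $v$ shows that the expectation is a convex combination of $\Psi(w-\zeta)$ and $\Psi(-w-\zeta)$ with positive weights. The two arguments cannot both vanish, so the expectation is positive. It is continuous in $(w,\zeta)$ and tends to one as $|w|\to\infty$, uniformly in $\zeta\in[1,2]$. Its infimum is therefore positive. ∎

### B.3 Proof of Lemma 12

(1) Let $p_{x,x'}$ be the joint density of $(B(x),B(x'))$ for distinct $x,x'\in[\epsilon,1-\epsilon]$. It is bounded by $C_\epsilon|x-x'|^{-1/2}$, and it is uniformly continuous in all its arguments when $|x-x'|$ is bounded away from zero. The local time is the $L^2$ limit of smoothed occupation integrals, so
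$$\mathbb E\Lambda^2=I:=\iint p_{x,x'}(0,0)\,dx\,dx',\qquad\mathbb E[g(B(x))\Lambda]=\iint g(y)\,p_{x,x'}(y,0)\,dy\,dx'$$
for every bounded probability density $g$.

Let $Z$ be the normalized sum in the statement. The diagonal terms contribute $O(\max_u\|g_{T,u}\|_\infty/T)=o(1)$ to $\mathbb EZ^2$. In both $\mathbb EZ^2$ and $\mathbb E[Z\Lambda]$, pairs of distinct times at distance at most $\sigma$ contribute $O(\sqrt\sigma)$, uniformly in $T$.

For the remaining pairs, the integrands converge uniformly to $p_{x,x'}(0,0)$, because the $g_{T,u}$ concentrate at zero. Hence $\mathbb EZ^2\to I$ and $\mathbb E[Z\Lambda]\to I$. It follows that $\mathbb E(Z-\Lambda)^2\to0$.

(2) Brownian local time at zero is a measurable function of the zero set (Revuz & Yor, 1999, Chapter XII). The zero set is almost surely the boundary of the set where the path is positive, so it is determined by the signs at rational times. Both facts carry over to the bridge, whose law on $[0,1-\epsilon]$ is equivalent to Wiener measure.

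Thus $\Lambda$ can be approximated in $L^1$ by functions of the signs at finitely many times in $(0,1)$. Each such sign agrees with the sign at the nearest grid point with probability tending to one. A diagonal argument gives $V_T$. ∎
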